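\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{remark*}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Stopping Distance in the Stefan Problem with High-Order Moving Boundary Dynamics: Heating Can Brake Better than Cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how soon a melting front can be stopped in the high-order Stefan model of Koga and Krstic, where the heat flux acts on the interface through a chain of first-order lags. The wall may be heated or cooled, provided that the liquid does not fall below the melting temperature. The obvious brake is to clamp the wall at the melting temperature, but the comparison principle that would justify it fails in this model. We prove that clamping is nevertheless optimal, at every order, if the initial Stefan number is at most one. At second order and for all admissible initial data, clamping is optimal within a factor of $20$, and an explicit scalar equation gives the minimal stopping distance within the same factor. At third and higher orders there is no universal factor. For suitable widely separated relaxation times $\ep_2\gg\ep_1$ and suitable very hot initial states, a pulse of heat beats every control that only cools or insulates, by a factor at least proportional to $\log(\ep_2/\ep_1)$. Heating can therefore be necessary to prevent complete melting. Exact optimality of clamping at second order for Stefan numbers above one is left open.
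\end{abstract}

\section{Introduction}

The Stefan problem describes melting and solidification by a heat equation on a domain whose boundary is driven by the heat flux. It is used for casting, additive manufacturing, sea ice and thermal storage \cite{KKbook}. Its boundary control has been approached by motion planning \cite{Dunbar}, enthalpy feedback \cite{Petrus} and backstepping \cite{KDK}.

The model is meaningful only while the liquid stays at or above the melting temperature and some solid remains. In \cite{KK23} these requirements are treated as safety constraints and enforced by Control Barrier Functions (CBFs) \cite{Ames}. Koga and Krstic \cite{KK25} then gave the interface its own inertia. They obtained safe stabilization for second-order interface dynamics and outlined the third-order case, and in \cite{KK26} they added trajectory tracking at second order. These designs keep the boundary heat flux nonnegative. All the energy initially present must then be spent on melting, which restricts the setpoint from below.

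The constraints themselves permit cooling. For an interface with inertia this raises the question of its braking distance: how far must it travel, and which input stops it soonest? The answer decides which states can be kept safe by any controller, and which maneuver a backup-based safety filter \cite{Backup} should hold in reserve. The natural candidate is to \emph{clamp} the wall at the melting temperature, the lowest value allowed.

For the classical first-order interface, clamping is optimal by the comparison principle, and the final position follows from the balance of the first moment of heat. Both tools are standard \cite{Cannon}; see \cite{CKM} for a recent use of the first moment. With inertia the moment balance no longer determines the final position, and we show that the comparison principle is false. To our knowledge the braking problem has not been studied for these dynamics.

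The contributions of this paper are the following.
\begin{enumerate}
\item[(i)] If the initial Stefan number is at most one, clamping minimizes the interface position at all times, at every order. This identifies the largest safe set and the reachable setpoints in that regime (Theorem~\ref{thm:exact}).
\item[(ii)] At second order, with no bound on the initial data, clamping is optimal within a factor of $20$. The minimal stopping distance is explicit within the same factor (Theorem~\ref{thm:second}).
\item[(iii)] At every order $n\ge3$ there are relaxation times and initial states for which a heat pulse beats every control that does not heat, by an arbitrarily large factor (Theorem~\ref{thm:third}).
\end{enumerate}

We express the heat absorbed by the interface through Brownian hitting probabilities, as is done for the supercooled Stefan problem \cite{DNS} and for its versions with time-smoothed feedback \cite{HPRRS}. Lemma~\ref{lem:shift} adapts the translation argument of Ledger and S{\o}jmark \cite{LS}. In those problems absorption draws the boundary toward the remaining mass. In melting it pushes the boundary away, and a lag in this negative feedback can reverse the order of two solutions.

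Section~\ref{sec:problem} states the model and proves well-posedness. Section~\ref{sec:control} shows that comparison fails and proves (i). Section~\ref{sec:second} proves (ii), and Section~\ref{sec:example} evaluates the example of \cite{KK25}. Section~\ref{sec:third} proves (iii), and Section~\ref{sec:conclusion} concludes.

\section{Problem}\label{sec:problem}

A slab of length $L$ is liquid on $[0,s(t)]$. Let $T$ be the liquid temperature, $T_{\rm m}$ the melting temperature, $\alpha$ the diffusivity, and $\beta$ the coefficient in the classical Stefan condition $\dot s=-\beta T_x$. We set $u=(\beta/\alpha)(T-T_{\rm m})$ and multiply time and all relaxation times by $\alpha$. The model of \cite{KK25}, written for a general order $n\ge2$, becomes
\begin{align}
&u_t=u_{xx},\qquad 0<x<s(t),\label{eq:pde}\\
&u(0,t)=b(t),\qquad u(s(t),t)=0,\label{eq:bc}\\
&\dot s=h_1,\qquad \ep_i\dot h_i=-h_i+h_{i+1}\quad(1\le i<n),\qquad h_n=f:=-u_x(s(t),t),\label{eq:chain}
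\end{align}
with $\ep_i>0$, $s(0)=s_0$ and $u(\cdot,0)=u_0$. For $n=2$ we write $\ep=\ep_1$ and $v_0=\dot s(0)$, so that \eqref{eq:chain} reads $\ep\ddot s+\dot s=f$. A solution is \emph{safe} if
\begin{equation}\label{eq:safe}
u\ge0\qquad\text{and}\qquad s(t)<L\quad\text{for all }t\ge0 .
\end{equation}
Throughout the paper the initial data satisfy the following conditions, which for $n=2,3$ are those of \cite{KK25}.

\begin{assum}\label{as:u}
$s_0>0$, $u_0\in C^1([0,s_0])$, $u_0\ge0$ and $u_0(s_0)=0$.
\end{assum}
\begin{assum}\label{as:h}
$h_i(0)\ge0$ for $1\le i<n$.
\end{assum}

A \emph{control} is a locally bounded, piecewise continuous wall temperature $b\ge0$, and \emph{clamping} is the control $b\equiv0$. Every classical solution with $u\ge0$ that is driven by a heat flux has such a wall temperature, so our lower bounds apply to flux inputs as well. We place no bound on the wall flux $-u_x(0,t)$. Since $L$ does not enter \eqref{eq:pde}--\eqref{eq:chain}, we solve these equations for all time and check $s<L$ afterwards. We use the notation
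\[
m=\max u_0,\qquad M_0=\int_0^{s_0}x\,u_0(x)\,dx,\qquad p_0=\sum_{i<n}\ep_ih_i(0),\qquad F(t)=\int_0^tf(r)\,dr .
\]
Here $m$ is the initial Stefan number, and $F$ is the heat absorbed by the interface.

Let $g$ be the convolution of the densities $\ep_i^{-1}e^{-t/\ep_i}$ on $t\ge0$. Let $s_{\rm c}$ be the coasting trajectory, that is, the solution of \eqref{eq:chain} with $f=0$. It is nondecreasing with limit $s_0+p_0$. Integrating \eqref{eq:chain} gives
\begin{equation}\label{eq:volterra}
s=s_{\rm c}+g*F,\qquad s+\sum_{i<n}\ep_ih_i=s_0+p_0+F .
\end{equation}

We first replace $s$ in \eqref{eq:pde}--\eqref{eq:bc} by a prescribed nondecreasing $C^1$ curve $\gamma$ with $\gamma(0)=s_0$. This linear problem has a unique locally bounded solution. It is nonnegative, and $u_x$ is continuous up to $\gamma$ \cite{Cannon,Friedman}. Its absorbed heat splits as $F_\gamma=A_\gamma+B_\gamma$, where the nondecreasing functions $A_\gamma$ and $B_\gamma$ are generated by $u_0$ and by $b$, respectively.

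Let $X$ be Brownian motion with generator $\partial_{xx}$. Let $P_\gamma(y,t)$ be the probability that $X$, started at $y$, reaches $\gamma$ by time $t$ and before reaching $0$, and put $P_\gamma=0$ for $y\le0$. The usual representation of the heat equation by killed Brownian motion gives
\begin{equation}\label{eq:A}
A_\gamma(t)=\int_0^{s_0}u_0(y)P_\gamma(y,t)\,dy .
\end{equation}

\begin{lemma}\label{lem:shift}
If $\delta\ge0$ and $\gamma\le\tilde\gamma+\delta$ on $[0,t]$, then $A_{\tilde\gamma}(t)\le A_\gamma(t)+m\delta$.
\end{lemma}
\begin{proof}
If the path $X-\delta$ reaches $\tilde\gamma$ without having met $0$, then $X$ has by that time reached $\gamma$ without having met $0$. Hence $P_\gamma(y,t)\ge P_{\tilde\gamma}(y-\delta,t)$. The same argument shows that $P_{\tilde\gamma}(\cdot,t)$ is nondecreasing. Therefore
\[
A_{\tilde\gamma}(t)-A_\gamma(t)\le m\int_0^{s_0}\big[P_{\tilde\gamma}(y,t)-P_{\tilde\gamma}(y-\delta,t)\big]dy
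=m\int_{s_0-\delta}^{s_0}P_{\tilde\gamma}(y,t)\,dy\le m\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wp}
Every control generates a unique global solution of \eqref{eq:pde}--\eqref{eq:chain}. It satisfies $u\ge0$ and $h_i\ge0$ for $1\le i\le n$. For controls $\lambda b$ with $b$ fixed, $F(t)$ is continuous in $\lambda\ge0$.
\end{lemma}
\begin{proof}
Let $U$ solve the heat equation on $x>0$ with boundary value $b$ and zero initial value. Let $\zeta(x)$ be smooth, equal to $1$ near $0$ and to $0$ for $x\ge s_0/2$. Subtract $\zeta U$ from the part of $u$ generated by $b$. The difference has zero initial and boundary values, and its source $\rho=2\zeta'U_x+\zeta''U$ is locally bounded and independent of $\gamma$.

The proof of Lemma~\ref{lem:shift} only needs the curves to lie in $x\ge s_0$. By Duhamel's principle we may thus apply it to the positive and negative parts of $\rho(\cdot,r)$, for each starting time $r$. This gives
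\begin{equation}\label{eq:lip}
|F_\gamma(t)-F_{\tilde\gamma}(t)|\le\Big(m+2\int_0^t\|\rho(\cdot,r)\|_\infty\,dr\Big)\max_{[0,t]}|\gamma-\tilde\gamma| .
\end{equation}

The Volterra map $\gamma\mapsto s_{\rm c}+g*F_\gamma$ preserves our class of curves. Since $g$ is bounded, \eqref{eq:lip} shows that its iterates, and the corresponding functions $F_\gamma$, converge locally uniformly. Since $(g*F)'=g(0)F+g'*F$, the iterates converge locally in $C^1$, and the limit is a solution. Any solution has $u\ge0$ and $f\ge0$ by the maximum principle. Hence $h_i\ge0$, and its interface belongs to our class. Uniqueness and continuity in $\lambda$ now follow from \eqref{eq:lip} and Gronwall's inequality.
\end{proof}

For a $C^{2,1}$ function $\psi$ with $\psi(0,t)=0$, integration by parts gives, in integrated form in time,
\begin{equation}\label{eq:test}
\frac{d}{dt}\int_0^{s}u\psi\,dx=\int_0^su\,(\psi_t+\psi_{xx})\,dx-f\,\psi(s,t)+b\,\psi_x(0,t).
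\end{equation}
The choice $\psi=x$ is the moment balance
\begin{equation}\label{eq:moment}
\int_0^{s(t)}x\,u(x,t)\,dx+\int_0^ts f\,dr=M_0+\int_0^tb\,dr .
\end{equation}

We indicate the control by a superscript, with $0$ for clamping. By \eqref{eq:volterra} the interface increases to a limit $s^b_\infty\le\infty$, and its \emph{stopping distance} is
\[
d^b:=s^b_\infty-s_0=p_0+F^b(\infty).
\]
Our objective is to find $d_{\min}=\inf_bd^b$ and to compare it with $d^0$.

\section{Control Derivation}\label{sec:control}

This section shows that every position beyond the clamped one is reachable, that the dependence on the control is not monotone, and that clamping is still the best brake when $m\le1$.

\subsection{Response to a Pulse}

\begin{lemma}\label{lem:pulse}
Under the control $\lambda\one_{[0,1)}$ with $\lambda\ge0$, the quantities $\|u(\cdot,t)\|_\infty$, $s_\infty-s(t)$ and $h_1,\dots,h_{n-1}$ decay exponentially. The limit $s_\infty$ is continuous in $\lambda$, and
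\begin{equation}\label{eq:sandwich}
\sqrt{(s_0+p_0)^2+2(M_0+\lambda)}\ \le\ s_\infty\ \le\ s_0+p_0+\frac{M_0+\lambda}{s_0}.
\end{equation}
In particular, every $s_{\rm r}\ge s^0_\infty$ equals $s_\infty$ for some $\lambda$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:moment} and $s\ge s_0$. After time $1$, $u$ is therefore dominated by a solution of the heat equation on a fixed bounded interval with zero boundary values. So $u$ decays exponentially, locally uniformly in $\lambda$. By \eqref{eq:moment} the same holds for $F(\infty)-F(t)\le s_0^{-1}\int xu(x,t)\,dx$, $t\ge1$. With Lemma~\ref{lem:wp} this gives continuity of $s_\infty$, and with \eqref{eq:volterra} it gives the remaining decay statements. Finally, $s\le s_0+p_0+F$ yields
\[
M_0+\lambda=\int_0^\infty sf\,dt\le(s_0+p_0)F(\infty)+\tfrac12F(\infty)^2,
\]
which is the lower bound.
\end{proof}

\subsection{Failure of the Comparison Principle}

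In the classical model a warmer wall melts at least as much material. At second order this is false by an arbitrarily large factor, even when the wall is only slightly superheated. We will use the test function
\begin{equation}\label{eq:sub}
\psi_V(x,t)=\frac{x}{s(t)}\,e^{V(x-s(t))},\qquad
(\partial_t+\partial_{xx})\psi_V=\Big(V^2-V\dot s+\frac{2V}{x}-\frac{\dot s}{s}\Big)\psi_V .
\end{equation}
The last expression is nonnegative for $0<x\le s(t)$ whenever $0\le\dot s\le V$.

\begin{proposition}\label{prop:nocomp}
Let $n=2$, $u_0=0$, $v_0=0$, $\eta>0$ and $K\ge1$. If $s_0$ is small enough, there are controls $b_1\le b_2\le\eta$ with $s^{b_1}_\infty>K$ and $s^{b_2}_\infty\le2+2\eta$.
\end{proposition}
\begin{proof}
Suppose that the control $\eta\one_{[0,1)}$ gives $s_\infty\le K$. Then $\dot s\le V:=K/\ep$ by \eqref{eq:volterra}. Insert $\psi_V$ in \eqref{eq:test} and let $t\to\infty$, so that $u\to0$. We obtain
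\[
K\ge F(\infty)\ge\eta\,e^{-VK}\int_0^1\frac{dt}{s_0+Vt},
\]
which is false for small $s_0$. Fix such an $s_0<1$. The initial state is an equilibrium, so $b_1=\eta\one_{[\tau,\tau+1)}$ gives $s_\infty>K$ for every $\tau\ge0$.

By Lemma~\ref{lem:pulse}, there is $\lambda\in(0,\eta)$ for which $\lambda\one_{[0,1)}$ gives $s_\infty=1$. Along that solution choose $\tau\ge1$ with $s(\tau)\ge\frac12$ and $\int xu(x,\tau)\,dx\le\frac12$. Under $b_2=\lambda\one_{[0,1)}+b_1$ we have $s_0+F(\tau)\le1$, and \eqref{eq:moment} gives $F(\infty)-F(\tau)\le1+2\eta$.
\end{proof}

\subsection{Optimality of Clamping}

Although ordered controls need not give ordered interfaces, comparison with the clamped solution survives when $m\le1$. The competing control may be arbitrarily hot.

\begin{theorem}\label{thm:exact}
Let $n\ge2$, let Assumptions \ref{as:u}--\ref{as:h} hold, and let $m\le1$. Then
\[
s^b(t)\ge s^0(t)\qquad\text{for every control $b$ and all }t\ge0 .
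\]
Consequently $d_{\min}=d^0$, and some control is safe if and only if clamping is safe. A setpoint $s_{\rm r}<L$ is the limit of a safe solution if and only if $s_{\rm r}\ge s^0_\infty$, and it can then be approached exponentially.
\end{theorem}
\begin{proof}
Put $\sigma=s^b-s^0$, $\Delta=F^b-F^0$, $B=B_{s^b}$ and $\sigma_\pm(t)=\max_{[0,t]}(\pm\sigma)\ge0$. Since $\Delta=B+A_{s^b}-A_{s^0}$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:two}
B-m\sigma_+\le\Delta\le B+m\sigma_- .
\end{equation}
We have $\sigma=g*\Delta$, where $g$ is a probability density. The right side of \eqref{eq:two} is nonnegative and nondecreasing, so $\sigma_+\le B+m\sigma_-$. Substituting this in the left side yields
\[
\Delta\ge(1-m)B-m^2\sigma_-\ge-\sigma_- .
\]
Convolving with $g$ gives $\sigma_-(t)\le\sigma_-(t)\int_0^tg$. Since $\int_0^tg<1$, we conclude that $\sigma_-\equiv0$. The other statements follow from this and Lemma~\ref{lem:pulse}.
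\end{proof}

\begin{remark*}
For $n=2$, a setpoint $s_{\rm r}>s^0_\infty$ can also be reached by feedback. Under clamping, $s+\ep\dot s+\int_0^su\,dx$ tends to $s^0_\infty$, so it is below $s_{\rm r}$ after a finite time. That inequality is the setpoint restriction of \cite{KK25}. Once it holds, their backstepping law with equal gains stabilizes $s_{\rm r}$ exponentially and without overshoot \cite[Proposition~1, Theorem~1]{KK25}.
\end{remark*}

\section{Stopping Distance Analysis}\label{sec:second}

This section treats second-order dynamics with no restriction on $m$. The two sides of \eqref{eq:sandwich} can then differ by an arbitrarily large factor. Our result is the following.

\begin{theorem}\label{thm:second}
Let $n=2$ and let Assumptions \ref{as:u}--\ref{as:h} hold. Let $d_*$ be the unique nonnegative solution of
\begin{equation}\label{eq:dstar}
d=\ep v_0+\int_0^{s_0}y\,u_0(y)\max\Big\{\frac1{s_0+d},\ \frac{e^{-d(s_0-y)/\ep}}{s_0}\Big\}\,dy .
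\end{equation}
Then
\[
d_*\le d_{\min}\le d^0\le20\,d_* .
\]
In particular, no control is safe if $s_0+d_*>L$, and clamping is safe if $s_0+20d_*<L$.
\end{theorem}

The right side of \eqref{eq:dstar} is continuous, nonnegative and nonincreasing in $d$, so $d_*$ is well defined. The proof of the theorem occupies the rest of the section.

\subsection{Heat Absorbed by a Fast Interface}

Let $\Gamma_t(z)=(4\pi t)^{-1/2}e^{-z^2/4t}$. The Dirichlet heat kernel of the half-line is
\[
G(x,y,t)=\Gamma_t(x-y)-\Gamma_t(x+y)=(1-e^{-xy/t})\,\Gamma_t(x-y).
\]
In the absence of an interface, the temperature on $x>0$ would be
\begin{equation}\label{eq:ubar}
\bar u(x,t)=\int_0^{s_0}G(x,y,t)u_0(y)\,dy+\int_0^t\frac{x}{t-r}\,\Gamma_{t-r}(x)\,b(r)\,dr .
\end{equation}
The next lemma holds at every order. Together, its parts bound what a fast interface will absorb by what it has already absorbed.

\begin{lemma}\label{lem:fast}
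Let $t_1,\nu>0$, $a=s(t_1)$ and $\omega(x)=\sinh(\nu x)/\sinh(\nu a)$.
\begin{enumerate}
\item[(a)] We have $u\le\bar u$ and $\int_a^\infty\bar u(x,t_1)\,dx\le F(t_1)$.
\item[(b)] If $b=0$ and $\dot s\ge\nu$ on $[t_1,t_2]$, then $F(t_2)-F(t_1)\le\int_0^a\bar u(x,t_1)\,\omega(x)\,dx$.
\item[(c)] Let $\varphi(x)=\varrho(x)\Gamma_t(x-y)$, with $\varrho\ge0$ nondecreasing on $x>0$. If $\theta\in[\frac12,1)$ and $a-y\le2\theta\nu t$, then
\[
\int_0^a\varphi\,\omega\,dx\le\frac{\theta}{1-\theta}\int_a^\infty\varphi\,dx .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $u$ by zero and put $w=\bar u-u$. The maximum principle gives $w\ge0$. As $w(0,t)=0$, we have $w_x(0,t)\ge0$. The heat balance for $w$ is
\[
\int_0^\infty w(x,t_1)\,dx=F(t_1)-\int_0^{t_1}w_x(0,t)\,dt\le F(t_1),
\]
and $w(x,t_1)=\bar u(x,t_1)$ for $x>a$.

(b) The function $\psi=\sinh(\nu x)/\sinh(\nu s(t))$ satisfies $\psi_t+\psi_{xx}=\nu(\nu-\dot s\coth\nu s)\psi\le0$. Apply \eqref{eq:test} on $[t_1,t_2]$ and use $u\le\bar u$.

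(c) The assumptions give
\[
\varphi(a-r)\le\varphi(a)e^{\theta\nu r-r^2/4t}\quad(0<r<a),\qquad
\varphi(a+r)\ge\varphi(a)e^{-\theta\nu r-r^2/4t}\quad(r>0).
\]
Since $\omega(a-r)\le e^{-\nu r}$, the left side of (c) is at most $\varphi(a)\int_0^\infty e^{-(1-\theta)\nu r-r^2/4t}dr$. Substitute $r=\theta r'/(1-\theta)$ and use $r\ge r'$. The result is at most $\frac{\theta}{1-\theta}\varphi(a)\int_0^\infty e^{-\theta\nu r'-r'^2/4t}dr'$, which proves (c).
\end{proof}

\subsection{Lower Bound for Every Control}

Take a control with $d:=d^b<\infty$. By \eqref{eq:volterra}, $s\le s_0+d$ and $\dot s\le V:=d/\ep$. The first bound and the gambler's ruin formula give $P_s(y,\infty)\ge y/(s_0+d)$.

By \eqref{eq:sub}, the process $\psi_V(X_t,t)$, stopped when $X$ leaves the liquid, is a bounded submartingale. The exit time is almost surely finite, and $\psi_V$ equals $0$ at the wall and $1$ at the interface. Hence
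\[
P_s(y,\infty)\ge\psi_V(y,0)=\frac{y}{s_0}\,e^{-d(s_0-y)/\ep}.
\]
Since $d\ge\ep v_0+A_s(\infty)$, formula \eqref{eq:A} shows that $d$ is at least the right side of \eqref{eq:dstar}. Thus $d\ge d_*$.

\subsection{Upper Bound for Clamping}

Let $b\equiv0$ and write $d=d_*$. If $d=0$, then $v_0=0$ and $u_0=0$, so $d^0=0$. We may therefore assume $d>0$, and also $d^0>7d$. The function
\[
D(t):=s(t)-s_0+\ep\dot s(t)=\ep v_0+F(t)
\]
is nondecreasing, with $D(0)\le d$ and $D(\infty)=d^0$. Choose $t_1>0$ with $D(t_1)=7d$, and let $t_2$ be the first time in $[t_1,\infty)$ at which $s\ge s_0+d$. By \eqref{eq:moment} and \eqref{eq:dstar},
\begin{equation}\label{eq:late}
F(\infty)-F(t_2)\le\frac{M_0}{s_0+d}\le d .
\end{equation}

If $t_2=t_1$ we are done. Otherwise $\dot s\ge\nu:=6d/\ep$ on $[t_1,t_2]$. With $a=s(t_1)$, Lemma~\ref{lem:fast}(b) gives
\[
F(t_2)-F(t_1)\le\int_0^{s_0}u_0(y)\Pi(y)\,dy,\qquad\Pi(y):=\int_0^aG(x,y,t_1)\,\omega(x)\,dx .
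\]
We split the integral according to the size of $z=a-y\ge s_0-y$.

If $z\le\nu t_1$, Lemma~\ref{lem:fast}(c) with $\theta=\frac12$ gives $\Pi(y)\le\int_a^\infty G(x,y,t_1)\,dx$. By Lemma~\ref{lem:fast}(a), these points contribute at most $F(t_1)\le7d$.

If $z>\nu t_1$, we use $\omega(x)\le\sinh(\nu x/2)/\sinh(\nu a/2)$ on $[0,a]$ and extend the integral to $x>0$. This gives
\[
\Pi(y)\le e^{\nu^2t_1/4}\,\frac{\sinh(\nu y/2)}{\sinh(\nu a/2)}\le e^{-\nu z/4}\,\frac{1-e^{-\nu y}}{1-e^{-\nu a}}
=e^{-\nu z/4}\,\frac ya\,\frac{\phi(a)}{\phi(y)},\qquad\phi(x):=\frac{x}{1-e^{-\nu x}} .
\]
The function $\phi(x)-x=x/(e^{\nu x}-1)$ is decreasing and $\phi\ge1/\nu$, so $\phi(a)/\phi(y)\le1+\nu z$. Moreover, $(1+r)e^{-r/12}\le12e^{-11/12}<5$ for $r\ge0$. Therefore
\[
\Pi(y)\le5\,\frac{y}{s_0}\,e^{-\nu z/6}\le5\,\frac y{s_0}\,e^{-d(s_0-y)/\ep}.
\]
By \eqref{eq:dstar}, these points contribute at most $5d$.

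Adding the two contributions and \eqref{eq:late} to $D(t_1)$, we obtain $d^0\le7d+7d+5d+d=20d$. This proves Theorem~\ref{thm:second}.\hfill$\square$

\section{Example}\label{sec:example}

The bounds can be evaluated by hand for the zinc example of \cite{KK25}. There $s_0=10$~cm, $v_0=0$, and the initial superheat falls linearly from $10\,^\circ$C at the wall. Thus $u_0=m(1-x/s_0)$ with $m\approx0.035$, and $M_0=ms_0^2/6$. Theorem~\ref{thm:exact} applies, and \eqref{eq:sandwich} gives
\[
s_0\big(\sqrt{1+m/3}-1\big)\le d_{\min}\le ms_0/6 .
\]
Both sides are about $0.58$~mm. The restriction in \cite{KK25} requires $s_{\rm r}-s_0>ms_0/2\approx1.7$~mm. Cooling therefore shortens the stopping distance by a factor of about three, and no safe input does better. For an interface initially at rest, these bounds hold for every order and all relaxation times.

\section{Higher Order Moving Boundary Dynamics}\label{sec:third}

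This section shows that no universal factor as in Theorem~\ref{thm:second} exists for $n\ge3$. Call a solution \emph{unheated} if, for $t>0$, $u$ and $u_x$ are continuous up to the wall and $u_x(0,t)\ge0$. This means that heat never enters through the wall. The clamped solution is unheated.

\begin{theorem}\label{thm:third}
There are absolute constants $c_0,R_0>0$, with $c_0\log R_0\ge2$, for which the following holds. Let $n\ge3$ and $\ep_2\ge R_0\ep_1$. If $n>3$, let also $\ep_3+\dots+\ep_{n-1}\le\ep_1/2000$. Then there are initial data satisfying Assumptions \ref{as:u}--\ref{as:h} and a rectangular pulse $b$ such that every unheated solution from these data satisfies
\[
s_\infty\ \ge\ c_0\log(\ep_2/\ep_1)\;s^b_\infty .
\]
In particular $d^0\ge c_0\log(\ep_2/\ep_1)\,d_{\min}$. For $s^b_\infty<L<2s^b_\infty$, the pulse is safe and no unheated solution is safe.
\end{theorem}

In the construction, the interface starts fast and a large amount of heat lies near the wall. Without heating, the interface slows down and the heat overtakes it. Because the flux acts only on a high derivative of $s$, the interface absorbs a great deal before it can escape. The pulse reaches it while it is still fast, and a much smaller amount of absorbed heat then keeps it ahead.

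\begin{proof}
The scaling $(x,t)\mapsto(x/\sqrt{\ep_1},t/\ep_1)$ reduces the problem to $\ep_1=1$. Write $E=\ep_2\ge2$ and $\Phi=F/E$. Let $V$ be a large parameter, to be fixed in Step~4. The letters $c,C$ denote positive absolute constants, and all requirements that $V$ be large are independent of $E$.

Put $\xi(t)=\frac{21}{20}-e^{-t}$ and $I(t)=\xi(t)^2/(4t)$. Then $I(0+)=\infty$, $I(\infty)=0$ and $I'<0$ on $[2,\infty)$. Fix $\bar t\ge3$ such that $\kappa:=I(\bar t)<I(t)$ for all $t<\bar t$. Fix a smooth probability density $\chi$ supported in $[1,2]$, and take
\[
s_0=V/20,\qquad h_1(0)=V,\qquad h_i(0)=0\quad(2\le i<n),\qquad u_0=E\,e^{\kappa V^2}\chi .
\]
Then $s_{\rm c}=V\xi$ and $s_\infty=\frac{21}{20}V+E\,\Phi(\infty)$.

We record two consequences of \eqref{eq:chain}, valid for every control. Let $Z$ be a sum of independent exponential variables with means $\ep_3,\dots,\ep_{n-1}$, with $Z=0$ if $n=3$. Then
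\[
h_2(t)=\frac1E\int_0^te^{-(t-r)/E}h_3(r)\,dr,\qquad\int_0^th_3\,dr=\int_0^t\bbP(Z\le t-r)f(r)\,dr .
\]
Markov's inequality gives $\bbP(Z\le\frac1{40})\ge0.98$. With $\Phi=0$ at negative times, it follows that
\begin{equation}\label{eq:h2}
0.98\,e^{-t/E}\,\Phi(t-\tfrac1{40})\le h_2(t)\le\Phi(t).
\end{equation}
Since $\dot s-\dot s_{\rm c}=\int_0^te^{-(t-r)}h_2(r)\,dr$, we also have
\begin{equation}\label{eq:push}
0\le s(t)-s_{\rm c}(t)\le\int_0^t(t-r)\Phi(r)\,dr .
\end{equation}

\emph{Step 1: an unheated solution absorbs almost nothing before time $\bar t-1$.}
By the maximum principle, an unheated solution lies below the solution of the linear problem with the same curve $s$, the same $u_0$ and an insulated wall. Both vanish on $s$, so their fluxes there are ordered in the same way. The insulated problem is represented by the reflected process $|X|$. If $\tau$ is the first time at which $|X|$ reaches $s$, we obtain
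\begin{equation}\label{eq:refl}
\Phi(t)-\Phi(t')\le e^{\kappa V^2}\int\chi(y)\,\bbP_y(t'<\tau\le t)\,dy,\qquad 0\le t'<t .
\end{equation}

The infimum of $I$ on $(0,\bar t-1]$ exceeds $\kappa$, and $\xi\ge\frac1{20}$ is Lipschitz. Hence there is a fixed partition $0=r_0<\dots<r_N=\bar t-1$ with $\xi(r_{j-1})^2/(4r_j)>\kappa$ for all $j$. If $\tau\in[r_{j-1},r_j]$, then $\max_{[0,r_j]}|X|\ge V\xi(r_{j-1})$. The Gaussian maximal inequality gives, for large $V$,
\begin{equation}\label{eq:early}
\Phi(\bar t-1)\le2e^{\kappa V^2}\sum_{j=1}^N\exp\Big(-\frac{(V\xi(r_{j-1})-2)^2}{4r_j}\Big)\le e^{-cV^2}.
\end{equation}

\emph{Step 2: an unheated solution has $\Phi(\infty)\ge cV^3$.}
Let $Q$ be the standard normal tail function. We use the Mills ratio bounds $z\le-Q'(z)/Q(z)\le z+1$ for $z\ge1$. On $J=[\bar t-1,\bar t+1]$ define
\[
Y(t)=e^{\kappa V^2}\int\chi(y)\,Q(z(y,t))\,dy,\qquad
z(y,t)=\frac{s_{\rm c}(t)-y}{\sqrt{2t}}=V\sqrt{2I(t)}-\frac{y}{\sqrt{2t}} .
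\]
For $y\in[1,2]$, $t\in J$ and large $V$, we have $cV\le z\le CV$ and $z_t\le-cV$. Consequently
\begin{equation}\label{eq:growth}
\dot Y\ge cV^2Y,\qquad\log Y(t)=V^2(\kappa-I(t))+O(V)\qquad\text{on }J .
\end{equation}
Since $I(\bar t+1)<\kappa<I(\bar t-1)$, there is $t_*\in J$ with $Y(t_*)=V^3$.

Let $t'<t$ lie in $J$ with $t-t'\le V^{-2}$. If $\tau\in(t',t]$, then $|X_\tau|\ge s_{\rm c}(t)-V(t-\tau)$. By the strong Markov property, the event $|X_t|\ge s_{\rm c}(t)$ then has conditional probability at least $Q(V\sqrt{(t-\tau)/2})\ge Q(1)$. Its unconditional probability is at most $2Q(z(y,t))$. Thus \eqref{eq:refl} gives $\Phi(t)-\Phi(t')\le2Y(t)/Q(1)$.

Sum this estimate over consecutive windows of length $V^{-2}$, going back from $t$ to $\bar t-1$. By \eqref{eq:growth} the sum is dominated by a geometric series, and with \eqref{eq:early} we get $\Phi(t)\le e^{-cV^2}+CY(t)$ on $J$. Now \eqref{eq:push} and \eqref{eq:growth} yield
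\[
s(t_*)-s_{\rm c}(t_*)\le Ce^{-cV^2}+CV^3\int_0^\infty re^{-cV^2r}\,dr\le\frac CV .
\]
For $x,y\ge1$ we have $G(x,y,t_*)\ge c\,\Gamma_{t_*}(x-y)$. Lemma~\ref{lem:fast}(a) therefore gives
\[
\Phi(t_*)\ge c\,e^{\kappa V^2}\int\chi(y)\,Q\big(z(y,t_*)+C/V\big)\,dy\ge c\,Y(t_*)=cV^3,
\]
where the second inequality uses $z\le CV$ and the upper Mills bound. Hence every unheated solution satisfies
\begin{equation}\label{eq:cold}
s_\infty\ge cEV^3 .
\end{equation}

\emph{Step 3: choice of the pulse.}
Let $b=E\lambda\one_{[0,1/40)}$ and $t_1=\frac14$. Suppose that $\Phi(t_1)\le V$. By \eqref{eq:h2}, $h_2\le V$ and hence $\dot s\le V$ on $[0,t_1]$, so
\begin{equation}\label{eq:a}
a:=s(t_1)\le\tfrac3{10}V .
\end{equation}
Lemma~\ref{lem:fast}(a) and \eqref{eq:ubar} then give
\[
V\ge\Phi(t_1)\ge2\lambda\int_0^{1/40}\Gamma_{t_1-r}\big(\tfrac3{10}V\big)\,dr,
\]
which forces $\lambda\le e^{CV^2}$. Thus $\Phi(t_1)>V$ for larger $\lambda$, while $\Phi(t_1)<V$ for $\lambda=0$ by \eqref{eq:early}. By Lemma~\ref{lem:wp} we can fix $\lambda\le e^{CV^2}$ such that $\Phi(t_1)=V$. Then \eqref{eq:a} holds.

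\emph{Step 4: the heated interface stays ahead.}
Let $\nu=\frac34V$ and $t_2=E/4$. On $[t_1,t_1+\frac1{40}]$ we have $\dot s\ge\dot s_{\rm c}\ge Ve^{-11/40}>\nu$. On $[t_1+\frac1{40},t_2]$, \eqref{eq:h2} gives $h_2\ge0.98\,e^{-1/4}V>\nu$. Since $\ddot s=-\dot s+h_2$, it follows that $\dot s\ge\nu$ on all of $[t_1,t_2]$.

By \eqref{eq:ubar}, $\bar u(\cdot,t_1)$ is a nonnegative superposition of functions of the form in Lemma~\ref{lem:fast}(c), with $y\ge0$ and $t\ge\frac9{40}$. For $\theta=\frac89$, \eqref{eq:a} gives $a-y\le\frac3{10}V\le2\theta\nu t$. Parts (b), (c) and (a) of the lemma, in this order, yield
\[
\Phi(t_2)-\Phi(t_1)\le8\,\Phi(t_1)=8V .
\]
For large $V$ we have $s(t_2)\ge\nu(E-1)/4\ge E$. The moment balance \eqref{eq:moment} then gives
\[
\Phi(\infty)-\Phi(t_2)\le\frac{2e^{\kappa V^2}+\lambda/40}{s(t_2)}\le\frac{e^{C_1V^2}}{E}
\]
with an absolute constant $C_1$.

We now choose $V=\sqrt{(\log E)/C_1}$, which is large when $R_0$ is large. Then $\Phi(\infty)\le9V+1\le10V$, so $s^b_\infty\le11EV$. Comparing with \eqref{eq:cold}, every unheated solution has $s_\infty/s^b_\infty\ge cV^2=c_0\log E$. We enlarge $R_0$ so that $c_0\log R_0\ge2$. Subtracting $s_0$ from both positions only increases their ratio, and the remaining statements follow.
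\end{proof}

\begin{remark*}
The Stefan number in this construction exceeds $\ep_2/\ep_1$, far above its value in ordinary melting. By Theorem~\ref{thm:exact}, no such example exists with $m\le1$.
\end{remark*}

\section{Conclusion}\label{sec:conclusion}

This paper has examined how to stop a melting front with high-order dynamics when the wall may be cooled down to the melting temperature. For initial Stefan numbers up to one, clamping is optimal at every order and determines the largest safe set. For larger Stefan numbers the answer depends on the order. At second order clamping loses at most a factor of $20$. At third and higher orders, with suitable relaxation times and data, it can lose an arbitrarily large factor, and safety can require heating.

We have not determined whether clamping is exactly optimal at second order when $m>1$. It is also open whether the logarithm in Theorem~\ref{thm:third} is the worst case at third order, and how far the threshold $m\le1$ in Theorem~\ref{thm:exact} can be raised.

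\begin{thebibliography}{99}
\bibitem{KKbook} S. Koga and M. Krstic, \emph{Materials Phase Change PDE Control and Estimation: From Additive Manufacturing to Polar Ice}. Springer Nature, 2020.
\bibitem{Dunbar} W. B. Dunbar, N. Petit, P. Rouchon, and P. Martin, ``Motion planning for a nonlinear Stefan problem,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 9, pp. 275--296, 2003.
\bibitem{Petrus} B. Petrus, J. Bentsman, and B. G. Thomas, ``Enthalpy-based feedback control algorithms for the Stefan problem,'' in \emph{IEEE Conf. Decision and Control}, pp. 7037--7042, 2012.
\bibitem{KDK} S. Koga, M. Diagne, and M. Krstic, ``Control and state estimation of the one-phase Stefan problem via backstepping design,'' \emph{IEEE Trans. Automat. Control}, vol. 64, no. 2, pp. 510--525, 2019.
\bibitem{KK23} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' \emph{IEEE Trans. Automat. Control}, vol. 68, no. 12, pp. 7195--7208, 2023.
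\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, no. 8, pp. 3861--3876, 2017.
\bibitem{KK25} S. Koga and M. Krstic, ``Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping,'' in \emph{IEEE Conf. Decision and Control}, 2025. arXiv:2510.06571.
\bibitem{KK26} S. Koga and M. Krstic, ``Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics,'' arXiv:2605.25084, 2026.
\bibitem{Backup} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{IEEE Conf. Decision and Control}, 2021.
\bibitem{Cannon} J. R. Cannon, \emph{The One-Dimensional Heat Equation}. Addison-Wesley, 1984.
\bibitem{CKM} K. H. Chau, Y.-H. Kim, and M. Murugan, ``Uniqueness of the maximal solution of the supercooled Stefan problem in 1D,'' arXiv:2601.00234, 2026.
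\bibitem{DNS} F. Delarue, S. Nadtochiy, and M. Shkolnikov, ``Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness,'' arXiv:1902.05174, 2019.
\bibitem{HPRRS} B. Hambly, A. Petronilia, C. Reisinger, S. Rigger, and A. S{\o}jmark, ``Contagious McKean--Vlasov problems with common noise: from smooth to singular feedback through hitting times,'' arXiv preprint, 2023.
\bibitem{LS} S. Ledger and A. S{\o}jmark, ``Uniqueness for contagious McKean--Vlasov systems in the weak feedback regime,'' arXiv:1811.12356, 2018.
\bibitem{Friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\end{thebibliography}

\end{document}
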